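# Bandit Submodular Maximization without Infeasible Values: Learning Exchange Policies on Nested Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner under a matroid constraint sees only values of independent sets. Yet the known $(1-1/e)$-regret guarantees assume that rewards are monotone and submodular on dependent sets too. We determine what can be learned when rewards are defined on the independent sets alone: the threshold is $1/2$. For every matroid on $n$ elements and every $\varepsilon>0$, we give an oracle-polynomial algorithm whose expected $(1/2-\varepsilon)$-regret against an oblivious adversary is $(n/\varepsilon)^{O(1/\varepsilon)}$ at every horizon. Above $1/2$, regret stays linear for exponentially many rounds.

The algorithm uses balanced fractional exchanges to contract the matroid, and learns $O(1/\varepsilon)$ fractional bases on nested time scales. For a cardinality constraint $k$, we also find the whole trade-off. If rewards are monotone and submodular on sets of size at most $(1+\theta)k$, the threshold is $1-\frac12(1+\theta^2)e^{-\theta}$.

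## 1 Introduction

Many objectives with diminishing returns behave well only on the sets that one may actually choose. A score of the form "relevance minus pairwise redundancy" increases on short slates and decreases on long ones. Mutual information in sensor placement is approximately monotone only on small sets (Krause et al., 2008). When each chosen item receives one of several labels, a set that labels an item twice has no value at all.

For functions that are monotone and submodular on all subsets, the optimal approximation factor under a matroid constraint is $1-1/e$ (Nemhauser and Wolsey, 1978; Călinescu et al., 2011). Wan and Zhang (2026) recently attained this factor in the adversarial bandit model, where every query must be feasible. They combine the Poisson base walk of Ganz Rozenman et al. (2026) with *balanced fractional exchanges*, and obtain regret $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ in rank $k$.

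Their algorithm never evaluates a dependent set, but their proof does. Their Lemma 2.3 compares the optimal base with its union with the learner's set. The guarantee therefore rests on values that no learner in the model can observe. This suggests the following question:

> *What approximation factor can a bandit learner achieve if rewards are monotone and submodular only on the sets it is allowed to play?*

We call such rewards *locally monotone submodular*.

**Main results.** The following is an informal version of Theorem 5.5.

**Theorem 1.1.** *For every matroid on $n$ elements and every $\varepsilon\in(0,1/2]$, there is a randomized algorithm that makes one feasible query and takes $\mathrm{poly}(n,1/\varepsilon)$ time per round. For every $T$ and all locally monotone submodular $f_1,\dots,f_T$, its plays $X_t$ satisfy*
$$
\Big(\frac12-\varepsilon\Big)\max_{O\in\mathcal B}\sum_{t=1}^Tf_t(O)-\mathbb E\sum_{t=1}^Tf_t(X_t)\le (n/\varepsilon)^{O(1/\varepsilon)}.
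$$

The factor $1/2$ is optimal, even for a cardinality constraint. This is the case $\theta=0$ of the second result, which summarizes Theorems 6.1 and 6.2.

**Theorem 1.2.** *Consider a cardinality constraint $k$ and rewards that are monotone submodular on sets of size at most $(1+\theta)k$, where $0\le\theta\le1$. Put*
$$\rho(\theta)=1-\tfrac12(1+\theta^2)e^{-\theta}.$$
*A polynomial-time learner has $\rho(\theta)$-regret $\mathrm{poly}(n)\,T^{2/3}$. For fixed $\varepsilon>0$, large $k$ and $n=k^2$, every learner has worst-case $(\rho(\theta)+\varepsilon)$-regret at least $\varepsilon T/2$ for all $T\le2^k$.*

The function $\rho$ increases strictly from $1/2$ to $1-1/e$. So the factor $1-1/e$ requires assumptions on sets twice as large as any that is played.

The exponent in Theorem 1.1 depends on $\varepsilon$. At factor exactly $1/2$ on general matroids, we obtain $\mathrm{poly}(n)\,T^{2/3}$ regret only in exponential time (Proposition 5.6). We leave open whether polynomial time suffices there, and whether the intermediate values $\rho(\theta)$ extend to general matroids.

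### 1.1 Technical Overview

**A hybrid in place of a union.** Offline, the factor $1/2$ follows from a familiar hybrid argument. Build a base one element at a time, and at each step delete an element of the comparator $O$ so that the union remains a base. Only independent sets appear. Online, the difficulty is that the surviving part of $O$ depends on the learner's earlier random choices, so it is not a fixed comparator.

**Balanced exchanges as contractions.** Draw the next element from a fractional base $y$. A balanced exchange lets *every* base make room for this same element by deleting a uniformly random member. We apply it both to the comparator and to the bases in a decomposition of $y$. The learner's expected gain is then the inner product of $y$ with a vector that feasible queries can estimate.

**The cost of compression.** The learner's mass on an element $o$ may be deleted while the comparator still holds $o$. This mismatch is unlikely if the walk fills only a small fraction of the rank. However, the marginal values of the elements of $O$ can sum to $k f(O)$, so even rare mismatches could be expensive. We cap each marginal by that element's share of $f(O)$. With $L$ short walks, the total error is then $O(f(O)/L)$.

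**Nested time scales.** Each short walk needs its own fractional base, in the matroid contracted by the earlier walks. We hold each walk fixed long enough for the next level to learn from scratch, so that every level faces a fixed comparator. Time is measured by a random clock that advances in proportion to singleton rewards. The learning errors are then a small fraction of the optimum, plus a term independent of $T$.

### 1.2 Related Work

**Bandit submodular maximization.** Streeter and Golovin (2008) treat cardinality constraints, and Wan and Zhang (2026) treat general matroids. The preprint arXiv:2612.26992 allows noisy observations and obtains the factor $1/e$ for nonnegative nonmonotone rewards. Fu et al. (2026) extend Poisson exchanges to weakly submodular rewards. These works place assumptions on dependent sets. We know of no earlier adversarial guarantee for locally monotone submodular rewards on general matroids.

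**Labelled items.** A monotone $q$-submodular function with a matroid constraint on its support is locally monotone submodular, once the $q$ labels of an item are made parallel. Hybrid arguments are standard in that literature (Ward and Živný, 2016; Sakaue, 2017) and go back to Buchbinder et al. (2015). Soma (2019) treats the unconstrained online problem, and Nie et al. (2025) obtain $1/2$-regret under matroid constraints with stochastic rewards. The lower bound of Iwata et al. (2016) already gives a barrier of $1/2$ for partition matroids. What is new in Theorem 1.2 is the cardinality constraint and the curve $\rho$.

**Techniques.** Updating all bases of a decomposition through exchange maps is due to Adamczyk et al. (2016); see also Adamczyk and Włodarczyk (2018). Nested lazy learners were used for swap regret by Dagan et al. (2024) and Peng and Rubinstein (2024). Our lower bound hides an optimal set in the manner of Nemhauser and Wolsey (1978).

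### 1.3 Paper Organization

Section 2 fixes the model. Section 3 analyzes one short walk, and Section 4 proves the capped hybrid inequality. Section 5 gives the algorithm and proves Theorem 1.1. Section 6 proves Theorem 1.2.

## 2 Preliminaries

**Matroids.** Let $\mathcal M=(\mathcal U,\mathcal I)$ be a loopless matroid of rank $k\ge1$ on $n\ge2$ elements, with bases $\mathcal B$. For $S\in\mathcal I$, the bases of the contraction $\mathcal M/S$ are the sets $B\subseteq\mathcal U\setminus S$ with $S\cup B\in\mathcal B$. Their incidence vectors have convex hull $P(\mathcal M/S)\subseteq\mathbb R^{\mathcal U}$. Put $\Gamma(S)=\{j\notin S:S+j\in\mathcal I\}$. For a vector $c$, write $c(X)=\sum_{j\in X}c(j)$.

**Lemma 2.1** (Wan and Zhang, 2026, Theorems 4.2 and 4.3). *Let $B$ be a base of a matroid and $y$ a point of its base polytope. One can compute in oracle-polynomial time a nonnegative matrix $Q_B^y$, supported on the pairs $(i,j)$ with $i\in B$ and $B-i+j$ a base, such that*
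$$\sum_jQ_B^y(i,j)=1\quad(i\in B),\qquad \sum_{i\in B}Q_B^y(i,j)=y(j)\quad\text{for all }j.$$

**Local submodularity.** Write $f(j\mid S)=f(S+j)-f(S)$. For a down-closed family $\mathcal D$, a function $f:\mathcal D\to[0,1]$ is *monotone submodular on $\mathcal D$* if $f(\varnothing)=0$ and
$$f(j\mid S)\ge f(j\mid S')\ge0\qquad\text{whenever }S\subseteq S',\ j\notin S',\ S'+j\in\mathcal D.$$
When $\mathcal D=\mathcal I$, we call $f$ *locally monotone submodular*.

**Bandit protocol.** Locally monotone submodular functions $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays $X_t\in\mathcal I$, earns $f_t(X_t)$, and sees nothing else. Define
$$\mathrm{OPT}=\max_{O\in\mathcal B}\sum_tf_t(O),\qquad R_\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_tf_t(X_t).$$
Running times count real arithmetic operations and independence queries.

**Online linear optimization.** We use two standard pathwise bounds (Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006).

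**Lemma 2.2.** *Let $G_1,G_2,\dots$ be arbitrary real gain vectors, and let $\eta>0$.*

1. *Projected gradient ascent with step $\eta$ on $P(\mathcal M/S)$, started anywhere, has regret at most $k/\eta+\frac\eta2\sum_w\|G_w\|_2^2$.*
2. *Exponential weights with rate $\eta$ on $D$ experts has regret at most $(\ln D)/\eta+\frac\eta2\sum_w\|G_w\|_\infty^2$.*

## 3 Contraction Walk with Balanced Exchanges

Let $S\in\mathcal I$, $m=k-|S|\ge1$ and $y\in P(\mathcal M/S)$. Draw $j$ with probability $y(j)/m$. To *shrink* a base $B$ of $\mathcal M/S$, delete from it an element $i$ drawn with probability $Q_B^y(i,j)/y(j)$.

**Lemma 3.1.** *The set $B-i$ is a base of $\mathcal M/(S+j)$. Over the joint draw of $j$ and $i$, the element $i$ is uniform on $B$.*

*Proof.* The set $B-i+j$ is a base of $\mathcal M/S$. It has $m$ elements, so $j\notin B-i$, and the first claim follows. For the second, $\Pr(i)=\sum_jQ_B^y(i,j)/m=1/m$. ∎

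> **Algorithm 1: Extend$(S,y,b)$**, for $0\le b\le m$
>
> 1. Write $y=\sum_h\lambda_h\mathbf 1_{B^h_0}$ as a convex combination of bases of $\mathcal M/S$. Set $S_0=S$.
> 2. For $s=0,\dots,b-1$:
>    - Put $y_s=\sum_h\lambda_h\mathbf 1_{B_s^h}$.
>    - Draw $j_s$ from $y_s/(m-s)$, and set $S_{s+1}=S_s+j_s$.
>    - Shrink each $B_s^h$ to $B_{s+1}^h$, using $y_s$ and $j_s$.
> 3. Return $S_b$.

By Lemma 3.1 and induction, $y_s\in P(\mathcal M/S_s)$. The walk makes no value query.

**The gain vector.** Define the *availability* of $j$ at step $s$ by
$$a_s(j)=\begin{cases}y_s(j)/y(j),&y(j)>0,\\ \mathbf 1\{j\in\Gamma(S_s)\},&y(j)=0.\end{cases}$$
Then $a_s$ takes values in $[0,1]$ and vanishes outside $\Gamma(S_s)$. Also $y(j)a_s(j)=y_s(j)$ for every $j$. For a locally monotone submodular $f$, the *gain vector* of the realized walk is
$$g_f(j)=\sum_{s<b:\ j\in\Gamma(S_s)}\frac{a_s(j)}{m-s}\,f(j\mid S_s).\tag{3.1}$$

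**Shadows.** For the analysis, take one more base $P_0$ of $\mathcal M/S$ and shrink it at every step in the same way, without letting it affect the walk. This gives a *shadow* $P_0\supset\dots\supset P_b$, in which $P_s$ is a base of $\mathcal M/S_s$. Let $o_s$ be the element deleted at step $s$.

**Theorem 3.2.** *For every locally monotone submodular $f$ and every nonnegative vector $c$,*
$$\mathbb E\,c(P_b)=\frac{m-b}{m}\,c(P_0),\tag{3.2}$$
$$\mathbb E\langle y,g_f\rangle=\mathbb Ef(S_b)-f(S),\tag{3.3}$$
$$\mathbb E\sum_{s<b}\min\{c(o_s),f(o_s\mid S_s)\}\le\mathbb E\langle\mathbf 1_{P_0},g_f\rangle+\frac{b(b-1)}{m^2}\,c(P_0).\tag{3.4}$$

*Proof.* By Lemma 3.1, each element of $P_0$, or of any $B_0^h$, survives $s$ steps with probability
$$\prod_{u<s}\Big(1-\frac1{m-u}\Big)=\frac{m-s}m.\tag{3.5}$$
This proves (3.2).

Given the state before step $s$, the expected increase of $f$ is $\sum_jy_s(j)f(j\mid S_s)/(m-s)$. Substituting $y_s(j)=y(j)a_s(j)$ and summing over $s$ gives (3.3).

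Given the same state, $o_s$ is uniform on $P_s\subseteq\Gamma(S_s)$. A minimum is at most any convex combination. Hence the conditional mean of term $s$ on the left of (3.4) is at most
$$\frac1{m-s}\sum_{o\in P_s}a_s(o)f(o\mid S_s)+\frac1{m-s}\sum_{o\in P_s}(1-a_s(o))\,c(o).$$
Marginals are nonnegative and $P_s\subseteq P_0$, so the first sums add up to at most $\langle\mathbf 1_{P_0},g_f\rangle$.

For the second sums, fix $o\in P_0$. We claim that
$$\mathbb E\big[\mathbf 1\{o\in P_s\}(1-a_s(o))\big]\le\frac{\min\{s,m-s\}}m.$$
If $y(o)=0$, the left side is zero, because $o\in P_s$ implies $a_s(o)=1$. Otherwise both factors lie in $[0,1]$, and by (3.5) their means are $(m-s)/m$ and $s/m$. This proves the claim.

Since $\min\{s,m-s\}/(m-s)\le2s/m$, the element $o$ contributes at most $c(o)\sum_{s<b}2s/m^2=c(o)\,b(b-1)/m^2$. ∎

## 4 A Capped Hybrid Inequality

Fix a locally monotone submodular $f$ and a base $O=\{u_1,\dots,u_k\}$, listed in a fixed order. Define the *shares*
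$$c(u_i)=f(u_i\mid\{u_1,\dots,u_{i-1}\}).$$
They are nonnegative and satisfy $c(O)=f(O)$. Submodularity inside $O$ gives $c(X)\le f(X)$ for all $X\subseteq O$.

**Lemma 4.1.** *Let $\varnothing=S_0\subset\dots\subset S_k$ be independent sets with $|S_i|=i$. Let $P_0=O$ and $P_{i+1}=P_i-o_i$, and suppose that each $P_i$ is a base of $\mathcal M/S_i$. Then*
$$f(O)\le f(S_k)+\sum_{i<k}\min\{c(o_i),f(o_i\mid S_i)\}.$$

*Proof.* Let $X=\{o_i:f(o_i\mid S_i)\le c(o_i)\}$ and $H_i=S_i\cup(X\cap P_i)$. Every $H_i$ is independent, $H_0=X$, and $H_k=S_k$.

Since $H_i-o_i\subseteq H_{i+1}$, local monotonicity and submodularity give
$$f(H_i)-f(H_{i+1})\le f(H_i)-f(H_i-o_i)\le\mathbf 1\{o_i\in X\}\,f(o_i\mid S_i).$$
Summing over $i$ yields
$$c(X)\le f(X)\le f(S_k)+\sum_{o_i\in X}f(o_i\mid S_i).$$
Add $c(O\setminus X)$ to both ends. ∎

We will build the chain $S_i$ from $L$ consecutive walks. Their lengths are
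$$b_r=m_{r-1}-m_r,\qquad\text{where}\quad m_r=\big\lceil k(L-r)^2/L^2\big\rceil .\tag{4.1}$$
Thus $m_0=k$, $m_L=0$, and $m_{r-1}\ge1$ for $1\le r\le L$.

**Lemma 4.2.** *We have $\displaystyle\sum_{r=1}^L\frac{b_r(b_r-1)}{k\,m_{r-1}}\le\frac8L$.*

*Proof.* Terms with $b_r\le1$ vanish. For any other term, put $q=L-r+1$. Then $b_r-1\le2kq/L^2$ and $m_{r-1}\ge kq^2/L^2$. Hence $b_r(b_r-1)\le2(b_r-1)^2\le8k\,m_{r-1}/L^2$. ∎

## 5 The Nested Bandit Algorithm

Section 5.1 describes the algorithm and reduces its regret to linear regret. Section 5.2 analyzes the estimator and the clock, and Section 5.3 completes the proof.

### 5.1 Algorithm Overview

Fix an integer $L\ge12$. For $1\le r\le L$, set
$$\gamma=\frac1L,\qquad N=6n^6L^4,\qquad p_r=N^{r-L},\qquad\eta_r=\frac{p_r}{6n^5L^3},$$
and put $p_0=0$.

The algorithm maintains independent sets $\varnothing=A^0\subseteq A^1\subseteq\dots\subseteq A^L$ with $|A^r|=k-m_r$. Level $r$ stores a point $y^r\in P(\mathcal M/A^{r-1})$, an accumulator $G^r\in\mathbb R^{\mathcal U}$, and the walk that produced $A^r$. It has two operations.

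- *Redraw:* set $G^r=0$ and $A^r=\mathrm{Extend}(A^{r-1},y^r,b_r)$, and store the new walk.
- *Restart:* set $y^r$ to any vertex of $P(\mathcal M/A^{r-1})$, then redraw.

The stored walks have $k$ steps in total.

> **Algorithm 2: Nested Contraction Bandit**
>
> Restart levels $1,\dots,L$ in order. Each round is a clock round with probability $\gamma$. Any other round is a probe round with conditional probability $\gamma$, and an exploitation round otherwise.
>
> **Exploitation.** Play $A^L$.
>
> **Probe.**
> 1. Choose uniformly one of the $k$ stored steps, an element $j\in\mathcal U$, and a sign $\sigma\in\{\pm1\}$. Suppose the step belongs to level $r$, starts from the set $S$, and has availability vector $a$.
> 2. If $\sigma=1$ and $j\in\Gamma(S)$, play $S+j$. Otherwise play $S$. Observe the reward $v$.
> 3. Add to $G^r$ the vector $\displaystyle\widehat g^{\,r}_t=\frac{2nk}\gamma\cdot\frac{a(j)}{k-|S|}\,\sigma v\,e_j$.
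>
> **Clock.**
> 1. Play a uniformly random singleton and observe the reward $v$. Draw $\xi$ uniformly from $[0,1]$.
> 2. Let $\ell$ be the least $r$ with $\xi<p_rv$. If there is none, end the round.
> 3. Replace $y^\ell$ by the Euclidean projection of $y^\ell+\eta_\ell G^\ell$ onto $P(\mathcal M/A^{\ell-1})$.
> 4. Redraw level $\ell$, then restart levels $\ell+1,\dots,L$ in order.

Every $\widehat g_t^{\,r}$ not assigned above is zero. Each round plays exactly one independent set.

**Computational complexity.** A round uses at most one projection, $L$ base decompositions with at most $n+1$ terms each, and $k(n+1)$ balanced exchanges. Projection and decomposition are oracle-polynomial (Cunningham, 1984; Suehiro et al., 2012). So the time per round is polynomial in $n$ and $L$.

**Conditioning on the clock.** Let $\mathcal C$ record which rounds are clock rounds, together with the singletons and numbers $\xi$ drawn in them. These variables are independent of all other random choices. As the rewards are fixed in advance, $\mathcal C$ determines the times of all redraws.

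Fix an optimal base $O$ and put $P^0=O$. Whenever level $r$ is redrawn, run a shadow from $P^{r-1}$ along the new walk, and call its last set $P^r$. Then $P^r$ is always a base of $\mathcal M/A^r$, and it changes only when level $r$ is redrawn.

A subscript $t$ denotes the value at the start of round $t$. Let $g_t^r$ be the gain vector (3.1) of $f_t$ on the walk then stored at level $r$.

**Theorem 5.1.** *For every round $t$,*
$$\Big(1-\frac8L\Big)f_t(O)\le\mathbb E\Big[\,2f_t(A_t^L)+\sum_{r=1}^L\big\langle\mathbf 1_{P_t^{r-1}}-y_t^r,\ g_t^r\big\rangle\ \Big|\ \mathcal C\Big].$$

*Proof.* All expectations are conditional on $\mathcal C$. The $L$ walks stored in round $t$ were drawn at deterministic times, in order of level, each with fresh randomness. We may therefore apply Theorem 3.2 to each walk, conditioning on everything that preceded it. We use the function $f_t$ and its shares $c$ on $O$.

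Induction on (3.2) gives $\mathbb E\,c(P_t^{r-1})=f_t(O)\,m_{r-1}/k$. The concatenated walks and shadows satisfy the hypothesis of Lemma 4.1. Take expectations in that lemma and apply (3.4):
$$f_t(O)\le\mathbb Ef_t(A_t^L)+\sum_r\mathbb E\langle\mathbf 1_{P_t^{r-1}},g_t^r\rangle+f_t(O)\sum_r\frac{b_r(b_r-1)}{k\,m_{r-1}}.$$
The last sum is at most $8/L$ by Lemma 4.2. Finally, (3.3) telescopes to $\sum_r\mathbb E\langle y_t^r,g_t^r\rangle=\mathbb Ef_t(A_t^L)$. Add and subtract this quantity. ∎

### 5.2 Properties of the Estimator and the Clock

Put
$$\nu_t=\frac1n\sum_{j\in\mathcal U}f_t(\{j\}),\qquad V=\sum_t\nu_t.$$
Every singleton extends to a base, so $V\le\mathrm{OPT}$. Submodularity gives $f_t(S)\le n\nu_t$ for all $S\in\mathcal I$.

Let $\chi_t$ indicate that $t$ is not a clock round. Let $\mathcal H_t$ be generated by $\mathcal C$ and all random choices made before round $t$, including the shadows.

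**Lemma 5.2.** *For all $t$ and $r$,*
$$\mathbb E[\widehat g_t^{\,r}\mid\mathcal H_t]=\chi_tg_t^r,\qquad\mathbb E\big[\|\widehat g_t^{\,r}\|_2^2\mid\mathcal H_t\big]\le\frac{4n^5\nu_t}\gamma,\qquad\|g_t^r\|_2\le n^2\nu_t.$$

*Proof.* If $\chi_t=0$, the estimator is zero. If $\chi_t=1$, each triple of a step, an element and a sign is probed with probability $\gamma/(2nk)$. For $j\in\Gamma(S)$, the two signs together contribute $a(j)f_t(j\mid S)e_j/(k-|S|)$ to the mean. For other $j$ we have $a(j)=0$. Summing over the steps of level $r$ gives (3.1).

A probe has conditional probability at most $\gamma$, and $v^2\le v\le n\nu_t$. So the second moment is at most $\gamma(2nk/\gamma)^2n\nu_t\le4n^5\nu_t/\gamma$.

Finally, $0\le g_t^r(j)\le kf_t(\{j\})$, so $\|g_t^r\|_2\le\|g_t^r\|_1\le kn\nu_t$. ∎

Cut the sequence of rounds after every round in which level $r$ is redrawn. Call the resulting intervals *$r$-windows*, and let $\Pi_r$ be the set of them. Let $\Pi_0$ consist of the whole horizon. Then $\Pi_r$ refines $\Pi_{r-1}$. For $W\in\Pi_r$, put
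$$\nu(W)=\sum_{t\in W}\nu_t,\qquad G_W=\sum_{t\in W}\widehat g_t^{\,r}.$$

**Lemma 5.3.** *For $1\le r\le L$,*
$$\mathbb E|\Pi_{r-1}|\le1+\gamma p_{r-1}V,\qquad\mathbb E\sum_{W\in\Pi_r}\|G_W\|_2^2\le\frac{12n^5V}{\gamma p_r}.$$

*Proof.* Level $r$ is redrawn in round $t$ with probability $\gamma p_r\nu_t$, independently over $t$. Applied to level $r-1$, this gives the first bound.

Rounds $s\le t$ lie in the same $r$-window with probability $\prod_{u=s}^{t-1}(1-\gamma p_r\nu_u)$. Therefore
$$\mathbb E\sum_{W\in\Pi_r}\nu(W)^2\le2\sum_s\nu_s\sum_{t\ge s}\nu_t\prod_{u=s}^{t-1}(1-\gamma p_r\nu_u)\le\frac{2V}{\gamma p_r},$$
because $\gamma p_r$ times the inner sum telescopes to at most $1$.

Given $\mathcal C$, the windows are fixed and the vectors $\widehat g_t^{\,r}-\chi_tg_t^r$ are martingale differences. Split $G_W$ into their sum and $\sum_{t\in W}\chi_tg_t^r$. Lemma 5.2 then gives
$$\mathbb E\big[\|G_W\|_2^2\mid\mathcal C\big]\le\frac{8n^5}\gamma\,\nu(W)+2n^4\nu(W)^2.$$
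Sum over $W$, take expectations, and use $p_r\le1$. ∎

### 5.3 Regret Analysis

**Proposition 5.4.** *For every level $r$,*
$$\mathbb E\sum_t\chi_t\big\langle\mathbf 1_{P_t^{r-1}}-y_t^r,\ g_t^r\big\rangle\le\frac{N^L}L+\frac{2V}{L^2}.$$

*Proof.* Both $P_t^{r-1}$ and $y_t^r$ are $\mathcal H_t$-measurable. By Lemma 5.2, we may replace $\chi_tg_t^r$ by $\widehat g_t^{\,r}$.

Within one $(r-1)$-window, the polytope $P(\mathcal M/A^{r-1})$ and its vertex $\mathbf 1_{P^{r-1}}$ do not change. Level $r$ performs projected gradient ascent on this polytope, with one iterate and one gain vector $G_W$ for each $r$-window $W$.

Apply Lemma 2.2(1) in every $(r-1)$-window, and then Lemma 5.3. The left side is at most
$$\frac k{\eta_r}(1+\gamma p_{r-1}V)+\frac{6\eta_rn^5V}{\gamma p_r}.$$
The last term equals $V/L^2$. Moreover $k/\eta_r\le N/(Lp_r)\le N^L/L$ and $p_{r-1}\le p_r/N$. So the first term is at most $N^L/L+V/L^2$. ∎

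**Theorem 5.5.** *For every integer $L\ge12$ and every $T$, Algorithm 2 satisfies*
$$R_{1/2-6/L}(T)\le(6n^6L^4)^L.$$

*Proof.* Multiply Theorem 5.1 by $\chi_t$, which is $\mathcal C$-measurable with mean $1-1/L$. Sum over $t$, take expectations, and apply Proposition 5.4:
$$\Big(1-\frac1L\Big)\Big(1-\frac8L\Big)\mathrm{OPT}\le2\,\mathbb E\sum_t\chi_tf_t(A_t^L)+N^L+\frac{2V}L.$$
Since $V\le\mathrm{OPT}$,
$$\mathbb E\sum_t\chi_tf_t(A_t^L)\ge\frac12\Big(1-\frac{11}L\Big)\mathrm{OPT}-\frac{N^L}2.$$
Given $\mathcal H_t$, a round with $\chi_t=1$ plays $A_t^L$ with probability $1-1/L$. All other rewards are nonnegative. So the expected total reward is at least $(1/2-6/L)\,\mathrm{OPT}-N^L$. ∎

Taking $L=\lceil6/\varepsilon\rceil$ proves Theorem 1.1. If one keeps a weight for every base, there is no mismatch and the loss of $\varepsilon$ disappears.

**Proposition 5.6.** *An exponential-time learner has $R_{1/2}(T)=O\big(k(n^2\ln n)^{1/3}T^{2/3}\big)$.*

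*Proof.* Maintain exponential weights $\lambda_t$ on $\mathcal B$. In each round, run Algorithm 1 from $\varnothing$ for $k$ steps, using $\lambda_t$ itself as the decomposition. Let $B_s$ be what remains of a base $B$ after $s$ steps, and define
$$G_t(B)=\sum_{s<k}\frac1{k-s}\sum_{j\in B_s}f_t(j\mid S_s).$$
As in (3.3), $\mathbb E\langle\lambda_t,G_t\rangle=\mathbb Ef_t(S_k)$. Lemmas 3.1 and 4.1 give $f_t(O)\le\mathbb Ef_t(S_k)+\mathbb EG_t(O)$.

Play $S_k$ with probability $1-\gamma$, where $\gamma$ is now a free parameter. Otherwise probe a uniform triple $(s,j,\sigma)$ as in Algorithm 2, and use
$$\widehat G_t(B)=\frac{2nk}\gamma\cdot\frac{\mathbf 1\{j\in B_s\}}{k-s}\,\sigma v.$$
With $\widehat G_t=0$ in the other rounds, this estimator is unbiased, and $\mathbb E\|\widehat G_t\|_\infty^2\le4n^2k^2/\gamma$. Lemma 2.2(2), with $\ln|\mathcal B|\le k\ln n$ and a tuned rate, yields
$$R_{1/2}(T)\le\gamma T+O\big(nk\sqrt{Tk\ln n/\gamma}\big).$$
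Optimize $\gamma$. If the optimal value exceeds $1$, the claim follows from $R_{1/2}(T)\le T$. ∎

## 6 The Exact Trade-off for Cardinality Constraints

In this section the learner plays sets of size at most $k$. Fix an integer $0\le d\le k$ and put $\theta=d/k$. Rewards are monotone submodular on $\mathcal D=\{S:|S|\le k+d\}$. Define
$$\kappa_i=\min\{k,\ k+d-i\}\quad(0\le i\le k+d),\qquad\beta=(1-1/k)^d\le e^{-\theta}.$$
Thus $\kappa_i$ comparator elements fit in $\mathcal D$ beside $i$ elements of the learner.

The upper bound is a new analysis of the online greedy algorithm of Streeter and Golovin (2008).

**Theorem 6.1.** *A polynomial-time learner has $R_{\rho(\theta)}(T)=O\big((n^2k^4\ln n)^{1/3}T^{2/3}\big)$, without knowing $\theta$.*

*Proof.* Keep $k$ exponential-weights learners on $\mathcal U$, indexed $0,\dots,k-1$. In each round they independently draw $j_0,\dots,j_{k-1}$. Let $S_i=\{j_0,\dots,j_{i-1}\}$.

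Play $S_k$ with probability $1-\gamma$. Otherwise choose $(i,j,\sigma)$ uniformly, play $S_i+j$ if $\sigma=1$ and $S_i$ if not, and observe $v$. Give learner $i$ the vector $(2nk/\gamma)\sigma ve_j$, and give zero in all other cases. This is an unbiased estimate of $f_t(\cdot\mid S_i)$.

Fix an optimal base $O$, and put
$$\Delta_i=\sum_t\mathbb Ef_t(j_i\mid S_i),\qquad D_i=\frac1k\sum_{o\in O}\sum_t\mathbb Ef_t(o\mid S_i).$$
By Lemma 2.2(2), $x_i:=\Delta_i+\mathcal R\ge D_i$ for some nonnegative $\mathcal R=O(nk\sqrt{T\ln n/\gamma})$.

*Step 1: a delayed hybrid.* Order $O$ uniformly at random, independently of the learner. Let $P_i$ consist of the first $\kappa_i$ elements. Then $S_i\cup P_i\in\mathcal D$, so we may define $h_i=\sum_t\mathbb Ef_t(S_i\cup P_i)$. Monotonicity and submodularity on $\mathcal D$ give
$$h_0=\mathrm{OPT},\qquad h_{i+1}\ge h_i-\mathbf 1\{i\ge d\}D_i,\qquad h_i\le\sum_{l<i}\Delta_l+\kappa_iD_i.$$
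For the middle inequality, first delete the last element of $P_i$ if $i\ge d$, and then add $j_i$. Define
$$u_i=\mathrm{OPT}-\sum_{l<i}x_l-\sum_{d\le l<i}x_l.$$
The three relations imply $\kappa_ix_i\ge u_i$ for every $i<k$.

*Step 2: solve the recursion.* For $i<d$ we have $u_{i+1}=u_i-x_i\le(1-1/k)u_i$. Hence $u_d\le\beta\,\mathrm{OPT}$.

For $d\le i<k$ we have $u_{i+1}=u_i-2x_i$ with $x_i\ge0$. So the positive parts satisfy $u_{i+1}^+\le(1-1/\kappa_i)^2u_i^+$. As $\kappa_i$ runs from $k$ down to $d+1$, the product telescopes, and $u_k\le\theta^2\beta\,\mathrm{OPT}$. Therefore
$$\sum_{i<k}x_i=\mathrm{OPT}-\frac{u_d+u_k}2\ge\rho(\theta)\,\mathrm{OPT}.$$
The learner earns at least $\sum_ix_i-k\mathcal R-\gamma T$ in expectation. Optimize $\gamma$ as before. ∎

**Theorem 6.2.** *Fix $\varepsilon>0$. Let $k$ be sufficiently large, $n=k^2$ and $T\le2^k$. For every learner, there is a function $f$, monotone submodular on $\mathcal D$, such that the constant sequence $f_t=f$ gives $R_{\rho(\theta)+\varepsilon}(T)\ge\varepsilon T/2$.*

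*Proof.* Define
$$\phi(0)=1,\qquad\phi(i+1)=\Big(1-\frac1{\kappa_i}\Big)\phi(i)\quad(i<k+d),\qquad\Phi(i)=\sum_{l<i}\phi(l).$$
Let $\tau$ be the least integer with $\tau!\ge k2^k$, so that $\tau=o(k)$. For a $k$-set $O$ and $S\in\mathcal D$, put
$$z=(|S\cap O|-\tau)^+,\qquad w=|S|-z,\qquad f(S)=\frac{\Phi(w)+z\,\phi(w)}k.$$

*Step 1: the function is admissible.* Both $z$ and $w$ are nondecreasing in $S$, and $z\le\kappa_w$. For $j\notin S$ with $S+j\in\mathcal D$,
$$k\,f(j\mid S)=\begin{cases}\phi(w),&j\in O,\\ \phi(w)\,(1-z/\kappa_w),&j\notin O.\end{cases}$$
Both expressions are nonnegative and nonincreasing in $S$. Also, $\Phi(i)+\kappa_i\phi(i)$ starts at $k$ and is nonincreasing in $i$. Hence $f\le1$.

*Step 2: the two values.* Since $\kappa_i\ge k-i$, we have $f(O)\ge\phi(\tau)\ge1-\tau/k$.

A feasible $S$ with $|S\cap O|\le\tau$ has value $\Phi(|S|)/k\le\Phi(k)/k$. Now $\phi(i)=(1-1/k)^i$ for $i\le d$, and $\phi(i)=\beta(k+d-i)/k$ for $i\ge d$. Thus
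$$\frac{\Phi(k)}k=1-\beta+\beta\,\frac{k(k+1)-d(d+1)}{2k^2}=\rho(\theta)+O(1/k).$$

*Step 3: the optimum stays hidden.* Choose $O$ uniformly at random. Fix the learner's random choices, and run it with the answers $\Phi(|S|)/k$. Its $T$ plays then do not depend on $O$.

Each play meets $O$ in at least $\tau$ elements with probability at most $\binom k\tau(k/n)^\tau\le1/\tau!$. So with probability at least $1-1/k$ none does, and the real run coincides with this one.

The expected reward, averaged over $O$, is therefore at most $(\rho(\theta)+O(1/k))\,T$. On the other hand, $\mathrm{OPT}\ge(1-o(1))\,T$ for every $O$. Some $O$ gives the claim. ∎
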